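\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xinit}{x^{\mathrm{init}}}

\begin{document}

\title{A sharp lower bound on the number of local minima\\ in IMRT planning with dose--volume constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maass, Kim, and Aravkin relax the dose--volume constraints of fluence map optimization and prove that projected gradient descent converges to a local minimizer of the relaxed model.
We ask how much more can be guaranteed on a given instance.
Suppose that $q$ voxels may be overdosed, and that at every local minimizer for a smaller allowance there are at least $r\ge1$ voxels whose exemption would improve the objective.
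We prove that there are then at least $\binom{q+r-1}{q}$ strict local minimizers, whatever the dose matrix.
The theorem applies to both the original and the relaxed model, and it is sharp for both.
We then study the algorithm on fine voxel grids, for a fixed number $m\ge2$ of beamlets and a smooth anatomy, near a regular KKT plan with positive intensities.
With a fraction $\theta<1$ of the full step, the worst KKT residual at which it can stall is of order $1-\theta$, even as the penalty weight $\alpha$ tends to infinity.
With the full step this error vanishes, but the number of fixed points, averaged over prescriptions, grows like an explicit constant times $\alpha^{(m-1)/2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Intensity-modulated radiation therapy (IMRT) treats a tumor with a few beams, each divided into beamlets whose intensities are chosen by optimization.
Nearby organs are often protected by \emph{dose--volume constraints}, which allow only a stated fraction of an organ to exceed a stated dose.
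Any voxels may make up that fraction, and this freedom makes the planning problem nonconvex.

Maass, Kim, and Aravkin \cite{mka} move the nonconvexity to an auxiliary variable, which is tied to the dose by a quadratic penalty with weight $\alpha$.
They prove that projected gradient descent converges to a local minimizer of this relaxed model if its step is shorter than a certain full step.
At the full step, they show that cluster points are local minimizers.
A natural next goal is to find conditions on the anatomy under which ``local'' can be replaced by ``global'' or ``nearly global.''
We give lower bounds that stand in the way.
They hold instance by instance, so they cannot be avoided by excluding a few contrived dose matrices.

\subsection{Local minima in treatment planning}

Deasy \cite{deasy} showed that dose--volume constraints can produce several local minima, and Tuncel et al.\ \cite{tuncel} proved that the planning problem is NP-hard.
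These results describe what can happen, and leave open whether a particular instance is affected.
Numerical studies have generally found that the local minima reached in practice are of similar quality \cite{llacer,wumohan}.

Related questions arise in other fields.
Sampled chance constraints have been observed to create artificial local minima \cite{pena}, and lifted formulations can add more \cite{ljj}.
Wang, D\'iaz, and Jiang \cite{wdj} use Kac--Rice formulas to study how sampling spoils benign landscapes in nonsmooth risk minimization.
In sparse optimization, it is well known that shorter steps give projected gradient descent more fixed points \cite{beck}.

\subsection{Challenge of counting local minima}

The closest earlier results come from discrete geometry.
Clarkson \cite{clarkson} proved that a linear program in $m$ variables, in general position, has at most $\binom{q+m-1}{q}$ local minima that violate exactly $q$ constraints.
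Matou\v{s}ek \cite{matousek} gave upper bounds for the wider class of LP-type problems.
G\"artner and Welzl \cite{gw} obtained the exact count for nondegenerate problems in which every solution is determined by the \emph{same} number of constraints.

Treatment planning does not have this regularity.
The objective is quadratic, beamlets switch on and off, and the number of voxels that determine a plan varies from one local minimum to the next.
In the relaxed model this number is not even bounded by $m$.
The counting identity behind the exact formula still yields an upper bound, but its terms change sign when one tries to extract a lower bound.
We know of no earlier sharp lower bound that lets the number vary.

\subsection{Contributions}

Our main result is such a bound.
If at least $r\ge 1$ voxels are binding at every local minimizer for an allowance below $q$, then there are at least $\binom{q+r-1}{q}$ strict local minimizers for allowance $q$.
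This holds in both models, needs no general position, and is attained for all $q$ and $r$.
We also give values of $r$ in terms of the cost of the constraint.
The proof represents local minimizers by products of linear forms.
This device is borrowed from the linear algebra method for set systems \cite{frankl} and from the reduction of face rings by generic linear forms \cite{stanley}.

An algorithm need not stop at every local minimizer, so we also study the fixed points of the method in \cite{mka}.
Here we fix the number $m\ge2$ of beamlets, refine the voxel grid of a smooth anatomy, and then let $\alpha\to\infty$, working near a regular KKT plan with positive intensities (Assumption~\ref{as:smooth}).
We determine the order of the error that a shortened step can cause, and the asymptotic mean number of fixed points of the full step.

Section~\ref{sec:form} sets up the two models.
Section~\ref{sec:count} counts their local minimizers, Section~\ref{sec:grid} treats fine grids, and Section~\ref{sec:conc} lists open questions.
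Proofs are in the appendices.

\section{Problem Formulation}
\label{sec:form}

A \emph{plan} is a vector $x\ge0$ of $m$ beamlet intensities.
The least-squares tumor terms and the regularizer of \cite{mka} add up to
\[
    f(x)=\tfrac12x^THx-c^Tx+\text{const},\qquad H\succ0,
\]
where $c$ depends linearly on the prescribed tumor doses.
We call $c$ the \emph{prescription}, and write $\xinit$ for the minimizer of $f$ over $x\geq0$.

Except in Theorem~\ref{thm:multi}, there is one dose--volume constraint.
Its organ has voxels $i\in[n]$, and its dose matrix $A$ has rows $a_i\in\R^m_+$.
For a dose level $d>0$, let $e_i(x)=a_i^Tx-d$, and call voxel $i$ \emph{overdosed} if $e_i(x)>0$.
Given an integer \emph{allowance} $1\le q<n$, let $\Omega$ be the set of vectors in $\R^n$ with at most $q$ positive entries.
With the labels of \cite{mka}, the \emph{idealized} and \emph{relaxed} models are
\begin{align}
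    &\min_{x\ge0}\ f(x)\quad\text{subject to}\quad e(x)\in\Omega, \tag{$\mathcal P_1$}\\
    &\min_{w\in\Omega}\ g(w),\qquad g(w):=\min_{x\ge0}\ f(x)+\frac{\alpha}{2n}\|w-e(x)\|_2^2. \tag{$\mathcal P_3$}
\end{align}
Let $x(w)$ be the minimizer in the definition of $g$.
Starting from $w^{(0)}\in\proj_\Omega e(x^{(0)})$, projected gradient descent with step $\theta n/\alpha$ is
\begin{equation}
    \label{eq:alg}
    x^{(k+1)}=x\big(w^{(k)}\big),\qquad
    w^{(k+1)}\in\proj_\Omega\Big[(1-\theta)w^{(k)}+\theta\,e\big(x^{(k+1)}\big)\Big],\qquad 0<\theta\le1.
\end{equation}
Theorem~2 of \cite{mka} covers $\theta<1$, while the experiments there use the full step $\theta=1$.
If $w$ is a fixed point of \eqref{eq:alg}, we call $x(w)$ a \emph{fixed plan}.
For $S\subseteq[n]$, let $\Pi_Sv$ keep the entries of $v$ in $S$ and replace each other entry $v_i$ by $\min\{0,v_i\}$.
The projections of $v$ onto $\Omega$ are the vectors $\Pi_Sv$ for which $S$ indexes $q$ largest entries of $v$.

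\subsection{Exempt sets}

Both models become convex once a set $S\subseteq[n]$ of voxels is exempted from the dose limit.
Define
\begin{align*}
    \varphi(S)&=\min\{f(x): x\ge0,\ e_i(x)\le0\text{ for all }i\notin S\} &&\text{(idealized)},\\
    \varphi(S)&=\min_{x\ge0}\ f(x)+\frac{\alpha}{2n}\sum_{i\notin S}e_i(x)_+^2 &&\text{(relaxed)},
\end{align*}
and let $x_S$ be the unique minimizer.
The following notions refer to whichever model is under discussion.

\begin{definition}[Saturated Set, Binding Voxel]
    A set $S$ is saturated if $e_i(x_S)>0$ for all $i\in S$.
    A voxel $i\notin S$ is binding for $S$ if $\varphi(S\cup\{i\})<\varphi(S)$.
    The set of binding voxels is $B(S)$.
\end{definition}

Each saturated set $S$ gives a strict local minimizer for allowance $|S|$, and every local minimizer comes from a saturated set (Lemma~\ref{lem:corr}).
In the relaxed model, $B(S)$ consists of the overdosed voxels outside $S$.
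For a saturated set, $|B(S)|$ is therefore the number of voxels by which the plan overshoots its allowance.

\begin{definition}[Nondegeneracy]
    The idealized model is nondegenerate if, for every $S$, each voxel $i\notin S$ with $e_i(x_S)=0$ is binding.
\end{definition}

Nondegeneracy holds almost surely after the rows of any dose matrix are multiplied by independent positive factors with continuous distributions (Lemma~\ref{lem:basic}).

\section{Counting Approach}
\label{sec:count}

Let $N$ be the number of local minimizers for allowance $q$.

\begin{theorem}
    \label{thm:main}
    Consider either model.
    Let $r\ge1$, and let $S_0$ be any set of $q-s$ voxels, where $0\le s\le q$.
    Suppose that every saturated set $S$ with $|S|<q$ and $\varphi(S)\le\varphi(S_0)$ has at least $r$ binding voxels.
    Then there are at least $\binom{s+r-1}{s}$ strict local minimizers with value at most $\varphi(S_0)$.
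    In particular, if the hypothesis holds for $S_0=\emptyset$, then
    \begin{equation}
        \label{eq:main}
        N\ge\binom{q+r-1}{q}.
    \end{equation}
    For all $q,r\ge1$, equality in \eqref{eq:main} is attained in both models.
\end{theorem}

One might try to prove this by exempting binding voxels one at a time and counting the branches.
The difficulty is that a new exemption can bring earlier exempt voxels back below the dose limit, so that branches shorten and merge in an uncontrolled way.
We instead give each voxel a linear form in $r$ variables, and each local minimizer the product of the forms of its exempt voxels.
For $S_0=\emptyset$, we show that these products span all homogeneous polynomials of degree $q$.

With several constraints, the bounds multiply.
Let the voxels be partitioned into sets $I_1,\dots,I_J$, each with its own dose level, weight, and allowance $q_j$.
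A voxel that appears in several constraints is listed once for each.
Call $S$ \emph{admissible} if $|S\cap I_j|\le q_j$ for all $j$, and \emph{full} if equality holds for all $j$.

\begin{theorem}
    \label{thm:multi}
    Consider either model, and let $r_1,\dots,r_J\ge1$.
    Suppose that for every admissible saturated set $S$ that is not full, there is a $j$ with $|S\cap I_j|<q_j$ and $|B(S)\cap I_j|\ge r_j$.
    Then there are at least $\prod_j\binom{q_j+r_j-1}{q_j}$ strict local minimizers.
\end{theorem}

For comparison, we record the upper bound that follows from the known counting argument \cite{clarkson,gw,brise}.

\begin{proposition}
    \label{prop:upper}
    Consider the relaxed model or a nondegenerate idealized model.
    If $1\le|B(S)|\le\bar r$ for all saturated sets with $|S|<q$, then $N\le\binom{q+\bar r-1}{q}$.
\end{proposition}

The hypothesis of Theorem~\ref{thm:main} can be checked without listing the saturated sets.

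\begin{corollary}
    \label{cor:cost}
    Suppose that the constraint has a cost, meaning that the optimal value of the model is $f(\xinit)+\Delta$ with $\Delta>0$.
    \begin{enumerate}
        \item[(a)] In a nondegenerate idealized model, let $r$ be the least size of a set of voxels such that imposing the maximum dose $d$ on that set alone costs at least $\Delta$. Then $\binom{q+r-1}{q}\le N\le\binom{q+m-1}{q}$.
        \item[(b)] In the relaxed model, \eqref{eq:main} holds with $r=\lceil 2n\Delta/(\alpha E^2)\rceil$, where $E=\max_ie_i(\xinit)$.
    \end{enumerate}
\end{corollary}

In the setting of (a), there are at least $q+1$ local minima unless one voxel is as costly as the entire constraint.
In (b) we have $N\ge2^{\min\{q,r-1\}}$, which is exponential in $n$ along every sequence of grids on which $q/n$ and $\Delta/(\alpha E^2)$ stay bounded away from zero.

For scale, the first prostate example in \cite{mka} has $q=529$, and the plan computed without re-weighting overshoots by about 70 voxels.
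Already $r=20$ would give $N>10^{34}$.
We have not verified the hypothesis on that dataset.

\subsection{Simple example}
\label{sec:simple}

The following instance gives equality in \eqref{eq:main}.
Take $m=r$ beamlets, $H=I$, $c=(1,\dots,1)$, and thresholds $0<t_1<\dots<t_{q+1}<1$.
Beamlet $j$ irradiates its own block of $q+1$ voxels, and the $l$th of them receives dose $dx_j/t_l$.
Let $|S|\le q$.
In the idealized model, $(x_S)_j$ is the smallest threshold in block $j$ that is not exempt.
In the relaxed model with large $\alpha$, it lies just above that threshold.

In both cases each block has exactly one binding voxel, and $S$ is saturated exactly when it meets each block in an initial segment.
The local minimizers therefore correspond to the nonnegative integer solutions of $k_1+\dots+k_r=q$, of which there are $\binom{q+r-1}{q}$.
Disjoint copies of this example give equality in Theorem~\ref{thm:multi}.

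\subsection{Initialization}

When the relaxation is tight enough, each of the idealized local minimizers counted above has a nearby plan that traps the algorithm, even at the full step.

\begin{corollary}
    \label{cor:trap}
    Fix an instance and $\theta\in(0,1]$.
    Let $S$ be a saturated set of size $q$ for the idealized model, with plan $x_S$, and let $x_S^\alpha$ be its plan in the relaxed model.
    Then $x_S^\alpha\to x_S$ as $\alpha\to\infty$.
    For all large $\alpha$, iteration \eqref{eq:alg} converges to $x_S^\alpha$ from every initialization in a neighborhood of $x_S^\alpha$.
\end{corollary}

The required weight depends on the grid.
We next take the limits in the opposite order.

\section{Fine-Grid Results}
\label{sec:grid}

Fix $m\ge2$, $H$, and $d$.
Consider a sequence of grids with $n\to\infty$, $q/n\to p\in(0,1)$, and $\|a_i\|_2\le L$.
Suppose that the empirical distribution of the rows converges weakly to a measure $\mu$.
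No randomness is assumed.
The limiting problem is to minimize $f(x)$ over $x\geq0$ subject to
\[
    V(x):=\mu\{a:a^Tx>d\}\le p.
\]

\begin{assumption}[Smooth Anatomy, Regular KKT Plan]
    \label{as:smooth}
    There are a plan $x^*>0$ with $V(x^*)=p$ and a number $s_0>0$ with the following properties.
    \begin{enumerate}
        \item[(i)] For $x$ near $x^*$, the restriction of $\mu$ to $\{a:|a^Tx-d|<s_0\}$ equals $\int_{d-s_0}^{d+s_0}\nu_{x,s}\,ds$. Here $\nu_{x,s}$ is a finite measure on $\{a\ge0:a^Tx=s,\ \|a\|_2\le L\}$ that is weakly continuous in $(x,s)$.
        \item[(ii)] Put $\rho(x,s)=\int d\nu_{x,s}$, $b(x,s)=\int a\,d\nu_{x,s}$, and $M(x,s)=\int aa^Td\nu_{x,s}$, and omit $s$ when $s=d$. Then $M(x^*)\succ0$, and $\nabla f(x^*)+\kappa^*b(x^*)=0$ for some $\kappa^*>0$.
    \end{enumerate}
\end{assumption}

The measure $\nu_{x,s}$ describes the rows on the isodose surface at level $s$, and (i) says that this surface varies continuously.
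The condition $M(x^*)\succ0$ says that the beamlets are linearly independent on it.
We have $b=\nabla V$ (Lemma~\ref{lem:coord}), so the last equation in (ii) is the KKT condition.

Let $\Sigma$ be a small open piece of the hypersurface $\{V=p\}$ around $x^*$.
After decreasing $s_0$, we work in the neighborhood
\[
    U=\{(1+\tau/d)z:\ z\in\Sigma,\ |\tau|<s_0\}
\]
specified in Lemma~\ref{lem:coord}.
The \emph{KKT residual} of $z\in\Sigma$ is
\[
    R(z)=\min_{\kappa\ge0}\|\nabla f(z)+\kappa b(z)\|_2,
\]
and $\kappa(z)$ denotes the minimizing multiplier.

\subsection{Shortened steps}

\begin{theorem}
    \label{thm:stall}
    Under Assumption~\ref{as:smooth}, there are constants $C_0,C_1,C_2>0$, independent of $\theta$, $\alpha$, and $n$, for which the following hold.
    \begin{enumerate}
        \item[(a)] Let $\theta\in(0,1)$, and let $z\in\Sigma$ satisfy $R(z)\le C_0(1-\theta)$. Start \eqref{eq:alg} at $x^{(0)}=(1+\tau/d)z$, where $\tau=\sqrt{2\kappa(z)/\alpha}$. For all large $\alpha$, and then all large $n$, the exempt set never changes and $\|x^{(k)}-z\|_2\le C_1\alpha^{-1/2}$ for every $k$.
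        \item[(b)] Conversely, let $\theta\in(0,1]$, and let $z\in U$ be a limit of fixed plans along subsequences, taken first as $n\to\infty$ and then as $\alpha\to\infty$. Then $z\in\Sigma$ and $R(z)\le(1-\theta^2)\|\nabla f(z)\|_2$.
        \item[(c)] Suppose also that $b$ is Lipschitz on $\Sigma$, and that $f(z)-f(x^*)$ is at least a positive multiple of $\|z-x^*\|_2^2$ on $\Sigma$. Let $\theta\in(0,1)$. For all large $\alpha$, and then all large $n$, there is an initialization with $g(w^{(k)})-\min_\Omega g\ge C_2(1-\theta)^2$ for every $k$.
    \end{enumerate}
\end{theorem}

A shortened step thus acts like static friction.
Its limiting fixed plans cover a whole neighborhood of $x^*$ in $\Sigma$, whose size does not depend on the weight or the grid.
By (b), the full step has no such error.

\subsection{Full steps}

The full step can still have many fixed plans.
Let $X_{\alpha,n}(c)$ be the set of fixed plans in $U$ for $\theta=1$ and prescription $c$, and let $c^*$ be the prescription in Assumption~\ref{as:smooth}.
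We average over $c$, as in the Kac--Rice method \cite{azais}.
If the tumor dose matrix has full column rank, voxelwise changes to the target dose move $c$ through a neighborhood of $c^*$.

\begin{theorem}
    \label{thm:full}
    Under Assumption~\ref{as:smooth}, let $\psi\ge0$ be continuous with compact support in $U\times\R^m$, and let $\sigma$ be surface measure on $\Sigma$. Then
    \begin{multline*}
        \lim_{\alpha\to\infty}\lim_{n\to\infty}\ \alpha^{-(m-1)/2}\int_{\R^m}\sum_{x\in X_{\alpha,n}(c)}\psi(x,c)\,dc\\
        =\int_\Sigma\int_0^\infty\psi\big(z,Hz+\kappa b(z)\big)\,(2\kappa)^{(m-1)/2}\,\frac{\rho(z)\det M(z)}{\|b(z)\|_2}\,d\kappa\,d\sigma(z).
    \end{multline*}
    The limit is finite, and it is positive if $\psi(x^*,c^*)>0$.
    For almost every $c$, each plan counted is a strict local minimizer of $f(x)+\frac{\alpha}{2n}\operatorname{dist}(e(x),\Omega)^2$.
\end{theorem}

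The proof shows that the plans with multiplier $\kappa$ miss the dose level by about $\tau=\sqrt{2\kappa/\alpha}$.
Meeting the constraint to within a dose $\tau$ by raising the weight therefore comes with a mean of order $\tau^{-(m-1)}$ fixed plans.
The theorem counts these plans and does not claim that they differ much in quality.

\subsection{A convex limiting problem}

Both effects occur even if the limiting problem is convex.
Let $\mu$ be uniform on a ball in the positive orthant with center $\bar a$, and let $p<1/2$.
By rotational symmetry, $V(x)\le p$ is the convex constraint $\bar a^Tx+\zeta\|x\|_2\le d$ for some $\zeta>0$.
Take any $x^*>0$ on its boundary, and set $H=I$ and $c=x^*+b(x^*)$.

The measures $\nu_{x,s}$ are uniform on slices of the ball, so Assumption~\ref{as:smooth} holds and $b$ is smooth near $x^*$.
By convexity, $f(z)-f(x^*)\ge\frac12\|z-x^*\|_2^2$ for every feasible $z$.
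Hence Theorem~\ref{thm:full} and all parts of Theorem~\ref{thm:stall} apply.

\section{Conclusions and Future Research}
\label{sec:conc}

The number of local minimizers in dose--volume planning is governed by the allowance and the number of binding voxels, and Theorem~\ref{thm:main} gives the best lower bound in these two quantities.
For the step sizes covered by Theorem~2 of \cite{mka}, convergence to a local minimizer from every initialization cannot be upgraded to convergence to an asymptotically optimal plan, even when the limiting problem is convex.
This supports the use of the full step in the experiments of \cite{mka}.

Several questions remain.
Our trapping results choose the initialization, and we have not determined the error of a shortened step started at $\xinit$.
Theorem~\ref{thm:full} gives an average over prescriptions, and the distribution of the count is open.
Finally, Section~\ref{sec:grid} keeps $m$ fixed, whereas clinical problems can have comparable numbers of beamlets and organ voxels.

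\appendix

\section{Proofs for Section~\ref{sec:count}}

We begin with elementary properties of exempt sets.

\begin{lemma}
    \label{lem:basic}
    \begin{enumerate}
        \item[(i)] If $S\subseteq T$, then $\varphi(T)\le\varphi(S)$. If $i\in S$ and $e_i(x_S)\le0$, then removing $i$ from $S$ changes neither $x_S$ nor $\varphi(S)$.
        \item[(ii)] In the relaxed model, $B(S)=\{i\notin S:e_i(x_S)>0\}$. In the relaxed model and in a nondegenerate idealized model, $x_T=x_S$ and $\varphi(T)=\varphi(S)$ whenever $S\subseteq T\subseteq[n]\setminus B(S)$.
        \item[(iii)] In the idealized model, $|B(S)|\le m$. The model is almost surely nondegenerate after its rows are scaled by independent positive factors with continuous distributions.
    \end{enumerate}
\end{lemma}

\begin{proof}
    (i) Adding a constraint or a nonnegative penalty cannot lower the minimum.
    It changes nothing if the current minimizer satisfies the constraint or pays no penalty.

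    (ii) If $i\notin S$ and $e_i(x_S)>0$, deleting the $i$th penalty lowers the objective at $x_S$, so $i$ is binding.
    Penalties with $e_i(x_S)\le0$ have zero value and zero gradient at $x_S$.
    Deleting any number of them preserves the value and the optimality conditions.
    In a nondegenerate idealized model, the constraints outside $S\cup B(S)$ are slack at $x_S$, so they can likewise be deleted.

    (iii) By the KKT conditions, $-\nabla f(x_S)$ lies in the cone generated by the normals of the active constraints, including the sign constraints.
    By Carath\'eodory's theorem, $m$ of these normals suffice, and a voxel whose row is not used is not binding.
    Next, if $i\notin S$ is not binding, then $x_S=x_{S\cup\{i\}}$ by uniqueness.
    The plan $x_{S\cup\{i\}}$ does not depend on row $i$.
    Since $d>0$, at most one scaling of that row gives $e_i(x_{S\cup\{i\}})=0$.
    There are finitely many pairs $(S,i)$, so degeneracy has probability zero.
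\end{proof}

The next lemma allows several constraints.
For one constraint, admissible means $|S|\le q$ and full means $|S|=q$.

\begin{lemma}
    \label{lem:corr}
    In either model, distinct full saturated sets $S$ give distinct strict local minimizers, with values $\varphi(S)$.
    Every local minimizer comes from an admissible saturated set $S$ that has no binding voxel $i$ with $S\cup\{i\}$ admissible.
\end{lemma}

\begin{proof}
    Consider the relaxed model, and let $\Omega_S=\{w:w_i\le0\text{ for }i\notin S\}$.
    Minimizing first over $w$ shows that the minimum of $g$ on $\Omega_S$ is $\varphi(S)$, that it is attained only at $w_S:=\Pi_Se(x_S)$, and that $x(w_S)=x_S$.
    If $S$ is saturated, it is the set of positive entries of $w_S$, so $w_S$ determines $S$.
    If $S$ is also full, every point of $\Omega$ near $w_S$ is positive on $S$ and hence lies in $\Omega_S$.
    Thus $w_S$ is a strict local minimizer.

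    Conversely, let $w$ be a local minimizer, and let $S$ be the set of its positive entries.
    For each admissible $T\supseteq S$, the convex set $\Omega_T\subseteq\Omega$ contains $w$.
    Since $g$ is convex, $w$ minimizes it on $\Omega_T$.
    Hence $w=w_S$, the set $S$ is saturated, and $\varphi(T)=\varphi(S)$.

    For the idealized model, use the same argument with $f$, the convex sets $\{x\ge0:e(x)\in\Omega_S\}$, and the plans $x_S$.
\end{proof}

We can now prove the lower bounds.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:multi}]
    Take $J=1$ for Theorem~\ref{thm:main} and $S_0=\emptyset$ for Theorem~\ref{thm:multi}.
    For each $j$, introduce a group of variables $y_{j,1},\dots,y_{j,r_j}$.
    Give voxel $i\in I_j$ the linear form
    \[
        \ell_i=y_{j,1}+i\,y_{j,2}+\dots+i^{r_j-1}y_{j,r_j}.
    \]
    By the Vandermonde determinant, any $r_j$ of these span the linear forms in group $j$.

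    For admissible $S$, put $\ell_S=\prod_{i\in S}\ell_i$.
    Let $P_S$ be the space of real polynomials that are homogeneous of degree $q_j-|S\cap I_j|$ in group $j$, for every $j$.
    Define
    \[
        W=\operatorname{span}\{\ell_S:\ S\text{ full and saturated},\ \varphi(S)\le\varphi(S_0)\}.
    \]
    We claim that
    \begin{equation}
        \label{eq:span}
        \ell_SP_S\subseteq W\qquad\text{for every admissible $S$ with $\varphi(S)\le\varphi(S_0)$.}
    \end{equation}
    Suppose not.
    Among the counterexamples with least $\varphi(S)$, choose one with least $|S|$.

    \textbf{Case 1.} The set $S$ is not saturated.
    By Lemma~\ref{lem:basic}(i), some $S'=S\setminus\{i\}$ with $i\in S$ has $\varphi(S')=\varphi(S)$.
    Then $S'$ satisfies \eqref{eq:span}, and $\ell_SP_S=\ell_{S'}\ell_iP_S\subseteq\ell_{S'}P_{S'}\subseteq W$.

    \textbf{Case 2.} The set $S$ is saturated and full.
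    Then $P_S$ consists of the constants, and $\ell_S\in W$ by definition.

    \textbf{Case 3.} The set $S$ is saturated and not full.
    By hypothesis, there is a $j$ with $|S\cap I_j|<q_j$ such that the forms $\ell_i$, $i\in B(S)\cap I_j$, span the linear forms in group $j$.
    Every monomial in $P_S$ contains a variable from that group, so
    \[
        \ell_SP_S\subseteq\sum_{i\in B(S)\cap I_j}\ell_{S\cup\{i\}}P_{S\cup\{i\}}.
    \]
    Each set $S\cup\{i\}$ in this sum is admissible and has a strictly smaller value of $\varphi$.
    The sum therefore lies in $W$.

    Each case contradicts the choice of $S$, which proves \eqref{eq:span}.
    Multiplication by the nonzero polynomial $\ell_{S_0}$ is injective, so $\dim W\ge\dim P_{S_0}$.
    The latter dimension is $\binom{s+r-1}{s}$ in Theorem~\ref{thm:main} and $\prod_j\binom{q_j+r_j-1}{q_j}$ in Theorem~\ref{thm:multi}.
    At least that many sets appear in the definition of $W$, and Lemma~\ref{lem:corr} turns them into distinct strict local minimizers.
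    Sharpness was shown in Section~\ref{sec:simple}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
    By Lemma~\ref{lem:corr}, $N$ is the number of saturated sets of size $q$.
    Map each $T\subseteq[n]$ to $S=\{i\in T:e_i(x_T)>0\}$.
    By Lemma~\ref{lem:basic}(i), $S$ is saturated and $\varphi(S)=\varphi(T)$, so $T$ does not meet $B(S)$.
    Conversely, if $S$ is saturated and $S\subseteq T\subseteq[n]\setminus B(S)$, then Lemma~\ref{lem:basic}(ii) shows that $T$ maps to $S$.
    Summing $t^{|T|}(1-t)^{n-|T|}$ over all $T$ gives
    \[
        \sum_{S\text{ saturated}}t^{|S|}(1-t)^{|B(S)|}=1.
    \]
    Divide by $(1-t)^{\bar r}$ and compare coefficients of $t^q$.
    Sets larger than $q$ contribute zero, sets of size $q$ contribute one each, and smaller sets contribute nonnegative amounts.
    The right side gives $\binom{q+\bar r-1}{q}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
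    Let $S$ be saturated with $|S|<q$.
    By Lemma~\ref{lem:basic}(ii),
    \[
        \varphi\big([n]\setminus B(S)\big)=\varphi(S)\ge f(\xinit)+\Delta.
    \]
    In (a), this gives $|B(S)|\ge r\geq1$, and Lemma~\ref{lem:basic}(iii) gives $|B(S)|\le m$.
    In (b), evaluating at $\xinit$ bounds the left side by $f(\xinit)+\alpha|B(S)|E^2/(2n)$, so again $|B(S)|\ge r$.
    Now apply Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}.
\end{proof}

The last lemma of this section gives a condition under which the algorithm keeps its initial exempt set forever.
Let $\Lambda\ge1$ satisfy $\|Ay\|_\infty\le\Lambda n^{-1/2}\|Ay\|_2$ for all $y\in\R^m$.
The choice $\Lambda=\sqrt n$ always works.

\begin{lemma}
    \label{lem:freeze}
    In the relaxed model, suppose that $|S|=q$ and $w^{(0)}=\Pi_Se(x^{(0)})$. Put
    \[
        \eta=\|A(x^{(0)}-x_S)\|_\infty,\qquad
        \gamma=\min_{i\in S}e_i(x_S)-\theta\max_{i\notin S}e_i(x_S)_+.
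    \]
    If $\gamma>2\Lambda\eta$, then every projection in \eqref{eq:alg} selects $S$, the plans $x^{(k)}$ converge to $x_S$, and $\|A(x^{(k)}-x_S)\|_2\le\sqrt n\,\eta$ for all $k$.
\end{lemma}

\begin{proof}
    Let $y=x(w)-x(w')$.
    Adding the first-order optimality inequalities for $x(w)$ and $x(w')$ gives
    \[
        y^THy+\frac\alpha n\|Ay\|_2^2\le\frac\alpha n(w-w')^TAy.
    \]
    Since $H\succ0$, there is a constant $\beta<1$ such that
    \begin{equation}
        \label{eq:contract}
        \|e(x(w))-e(x(w'))\|_2\le\beta\|w-w'\|_2\qquad\text{for all }w,w'.
    \end{equation}

    We show by induction that $\|w^{(k)}-w_S\|_2\le\sqrt n\,\eta$ and $\|w^{(k)}-w_S\|_\infty\le\Lambda\eta$.
    Both hold for $k=0$, because $\Pi_S$ is nonexpansive in each coordinate.
    Assume them for $k$.
    By \eqref{eq:contract} and $x(w_S)=x_S$, the vector $A(x^{(k+1)}-x_S)$ has Euclidean norm at most $\sqrt n\,\eta$, and hence maximum norm at most $\Lambda\eta$.
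    The vectors
    \[
        v=(1-\theta)w^{(k)}+\theta e(x^{(k+1)}),\qquad v^*=(1-\theta)w_S+\theta e(x_S)
    \]
    therefore satisfy $\|v-v^*\|_\infty\le\Lambda\eta$ and $\|v-v^*\|_2\le(1-\theta+\theta\beta)\|w^{(k)}-w_S\|_2$.

    We have $v_i^*=e_i(x_S)$ on $S$ and $v_i^*\le\theta e_i(x_S)_+$ off $S$.
    Since $\gamma>2\Lambda\eta$, the entries of $v$ on $S$ are positive and strictly exceed all its other entries.
    Thus $w^{(k+1)}=\Pi_Sv$.
    As $w_S=\Pi_Sv^*$, both bounds hold for $k+1$.
    The Euclidean distance to $w_S$ shrinks by a fixed factor at each step, so $w^{(k)}\to w_S$ and $x^{(k)}\to x_S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trap}]
    Comparison with $x_S$ gives
    \[
        f(x_S^\alpha)+\frac\alpha{2n}\sum_{i\notin S}e_i(x_S^\alpha)_+^2\le f(x_S).
    \]
    So the plans $x_S^\alpha$ are bounded, and each cluster point satisfies the constraints outside $S$ and has value at most $f(x_S)$.
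    By uniqueness, $x_S^\alpha\to x_S$.
    For large $\alpha$ we therefore have $\min_{i\in S}e_i(x_S^\alpha)>\max_{i\notin S}e_i(x_S^\alpha)_+$.
    Every initialization close enough to $x_S^\alpha$ then selects $S$ and satisfies the hypothesis of Lemma~\ref{lem:freeze}.
\end{proof}

\section{Proofs for Section~\ref{sec:grid}}

We first fix the neighborhood and its coordinates.

\begin{lemma}
    \label{lem:coord}
    Under Assumption~\ref{as:smooth}, $V$ is continuously differentiable near $x^*$, with $\nabla V=b$.
    If $\Sigma$ and $s_0$ are small enough, then $x=(1+\tau/d)z$ defines coordinates $(z,\tau)$ on $U$, in which
    \begin{equation}
        \label{eq:coord}
        \mu\{a:a^Tx>d+\tau\}=p,\qquad dx=(1+\tau/d)^{m-1}\frac{\rho(z)}{\|b(z)\|_2}\,d\tau\,d\sigma(z).
    \end{equation}
    We may also assume that the closure of $U$ is a compact set of positive plans on which $\nabla f\neq0$, that $\rho(x,s)$ is bounded and at least some $\rho_0>0$ for $x\in U$ and $|s-d|<s_0$, and that $\kappa(z)$ is bounded and $\kappa(z)M(z)\succeq hI$ on $\Sigma$ for some $h>0$.
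\end{lemma}

\begin{proof}
    For a direction $\xi$ and small $\varepsilon>0$, the substitution $s=d-\varepsilon u$ gives
    \[
        \frac{V(x+\varepsilon\xi)-V(x)}{\varepsilon}
        =\int_{|u|\le L\|\xi\|_2}\int\big(\mathbf 1\{a^T\xi>u\}-\mathbf 1\{u<0\}\big)\,d\nu_{x,d-\varepsilon u}\,du.
    \]
    By weak continuity, the inner integral converges for all but countably many $u$.
    Bounded convergence and Fubini's theorem give the limit $b(x)^T\xi$.
    Since $b$ is continuous, $\nabla V=b$.

    We have $x^Tb(x)=d\cdot\rho(x)$, which is positive near $x^*$ because $M(x^*)\ne0$.
    Hence $\Sigma$ is a $C^1$ hypersurface transversal to the rays from the origin, with unit normal $b/\|b\|_2$, and $V$ increases strictly along these rays.
    This gives the coordinates and the volume element.
    The first identity in \eqref{eq:coord} restates $V(z)=p$.
    The remaining claims follow from continuity at $x^*$.
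\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
    \textbf{Part (a).}
    We have $\int aa^Td\mu\succeq\int_{d-s_0}^{d+s_0} M(x^*,s)\,ds\succ0$.
    So $n^{-1}A^TA\succeq\lambda_0I$ for some $\lambda_0>0$ and all large $n$, and we may take $\Lambda=\max\{1,L/\sqrt{\lambda_0}\}$.
    Write $\kappa=\kappa(z)$, so that $\alpha\tau^2/2=\kappa$, and set
    \[
        \delta=\frac{1-\theta}{8\Lambda L},\qquad C_0=\frac{h}{32\Lambda L}.
    \]
    Then $R(z)\le h\delta/4$.

    The initial projection selects a set $S$ of $q$ largest values of $a_i^Tz$.
    The distribution of $a^Tz$ under $\mu$ has a positive density near $d$, and $V(z)=p$.
    As $n\to\infty$, the set $S$ therefore differs from $\{i:a_i^Tz>d\}$ in $o(n)$ voxels, and the $q$th and $(q+1)$st largest values of $a_i^Tz$ tend to $d$.
    It follows that
    \begin{equation}
        \label{eq:edge}
        \min_{i\in S}e_i(x^{(0)})\to\tau,\qquad\max_{i\notin S}e_i(x^{(0)})\to\tau.
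    \end{equation}

    To locate $x_S$, write $x=z+\tau\xi$ and consider the convex function
    \[
        G_{\alpha,n}(\xi)=\frac1\tau\Big[f(z+\tau\xi)-f(z)+\frac\alpha{2n}\sum_{i\notin S}e_i(z+\tau\xi)_+^2\Big].
    \]
    As $n\to\infty$, its penalty term tends to $\frac{\alpha}{2\tau}\int_{a^Tz\le d}(a^Tz-d+\tau a^T\xi)_+^2\,d\mu$.
    For fixed $\xi$ and large $\alpha$, the substitution $a^Tz=d-\tau u$ turns this into
    \[
        \kappa\int_0^{L\|\xi\|_2}\int(a^T\xi-u)_+^2\,d\nu_{z,d-\tau u}\,du.
    \]
    Consequently,
    \[
        \lim_{\alpha\to\infty}\lim_{n\to\infty}G_{\alpha,n}(\xi)=G(\xi):=\nabla f(z)^T\xi+\frac\kappa3\int(a^T\xi)_+^3\,d\nu_{z,d}.
    \]

    The initialization corresponds to $\xi_0=z/d$, and $a^T\xi_0=1$ on the support of $\nu_{z,d}$.
    So $\nabla G(\xi_0)=\nabla f(z)+\kappa b(z)$, which has norm $R(z)$.
    If $\|\xi-\xi_0\|_2\le\delta$, then $a^T\xi\ge1/2$ on that support, and
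    \[
        \nabla^2G(\xi)=2\kappa\int(a^T\xi)\,aa^Td\nu_{z,d}\succeq\kappa M(z)\succeq hI.
    \]
    On the sphere $\|\xi-\xi_0\|_2=\delta$ we thus have $G(\xi)-G(\xi_0)\ge-R(z)\delta+h\delta^2/2\ge h\delta^2/4$.

    Finite convex functions on $\R^m$ that converge pointwise to a finite function converge uniformly on compact sets \cite[Theorem~10.8]{rock}.
    For large $\alpha$, and then large $n$, it follows that $G_{\alpha,n}>G_{\alpha,n}(\xi_0)$ on this sphere.
    By convexity, the minimizer of $G_{\alpha,n}$ lies inside it.
    The corresponding vector $z+\tau\xi$ is positive for large $\alpha$, so it equals $x_S$.
    Hence $\|x_S-x^{(0)}\|_2\le\tau\delta$.

    In the notation of Lemma~\ref{lem:freeze}, this gives $\eta\le L\tau\delta=(1-\theta)\tau/(8\Lambda)$.
    By \eqref{eq:edge}, for large $n$,
    \[
        \gamma\ge(1-\theta)\tau-2\eta-o(1)\ge\tfrac34(1-\theta)\tau-o(1)>\tfrac14(1-\theta)\tau\ge2\Lambda\eta.
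    \]
    The lemma shows that $S$ never changes and that $\|x^{(k)}-x_S\|_2\le\eta/\sqrt{\lambda_0}$.
    Thus $\|x^{(k)}-z\|_2$ is at most a constant times $\tau=\sqrt{2\kappa/\alpha}$.

    \textbf{Part (b).}
    Let $w$ be a fixed point with plan $x\in U$, and let $S$ be the set selected by the projection.
    The equation $w=\Pi_S[(1-\theta)w+\theta e(x)]$ forces $w=\Pi_Se(x)$.
    Let $B$ be the set of overdosed voxels outside $S$.
    Since $x=x(w)$ is positive,
    \[
        -\nabla f(x)=\frac\alpha n\sum_{i\in B}e_i(x)a_i.
    \]
    The left side is nonzero, so $B\ne\emptyset$.
    Put $t=\max_{i\in B}e_i(x)$.
    The vector being projected has entries $e_i(x)$ on $S$ and $\theta e_i(x)$ on $B$, so $e_i(x)\ge\theta t$ on $S$.
    Hence
    \[
        \{i:0<e_i(x)<\theta t\}\subseteq B\subseteq\{i:0<e_i(x)\le t\},\qquad
        \{i:e_i(x)>t\}\subseteq S\subseteq\{i:e_i(x)>0\}.
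    \]

    Let $n\to\infty$ along a subsequence on which $x\to x_\alpha\in U$ and $t\to t_\alpha$, and write $e=a^Tx_\alpha-d$.
    The rows are nonnegative, so the portmanteau theorem gives the componentwise bounds
    \begin{equation}
        \label{eq:sandwich}
        \alpha\int_{0<e<\theta t_\alpha}e\,a\,d\mu\ \le\ -\nabla f(x_\alpha)\ \le\ \alpha\int_{0<e\le t_\alpha}e\,a\,d\mu,
    \end{equation}
    together with $\mu\{e>t_\alpha\}\le p\le\mu\{e\ge0\}$.
    Taking the inner product of the first bound with $x_\alpha$ shows that $\alpha\min\{\theta t_\alpha,s_0\}^2$ is bounded, because $\rho\ge\rho_0$.
    So $t_\alpha\to0$, and $\alpha t_\alpha^2/2$ tends to some $\kappa\ge0$ along a subsequence.

    In the limit, $V(z)=p$, and \eqref{eq:sandwich} becomes $\theta^2\kappa b(z)\le-\nabla f(z)\le\kappa b(z)$.
    Therefore
    \[
        0\le-\nabla f(z)-\theta^2\kappa b(z)\le(1-\theta^2)\big(-\nabla f(z)\big)
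    \]
    componentwise, which gives the bound on $R(z)$.

    \textbf{Part (c).}
    The Lipschitz condition bounds $R(z)\le\|\nabla f(z)+\kappa^*b(z)\|_2$ by a constant times $\|z-x^*\|_2$.
    Since $\Sigma$ has dimension $m-1\ge1$, it contains a point $z$ whose distance from $x^*$ is a small fixed multiple of $1-\theta$.
    This point satisfies the hypothesis of (a), and $f(z)-f(x^*)\ge3C_2(1-\theta)^2$ for a suitable $C_2>0$.
    By (a), for large $\alpha$ and then large $n$,
    \[
        g(w^{(k)})\ge f(x^{(k+1)})\ge f(z)-C_2(1-\theta)^2\qquad\text{for all }k.
    \]
    On the other hand, $V((1-\varepsilon)x^*)<p$ for small $\varepsilon>0$, so $(1-\varepsilon)x^*$ is feasible for $(\mathcal P_1)$ when $n$ is large.
    Taking $\varepsilon$ small gives $\min_\Omega g\le f(x^*)+C_2(1-\theta)^2$, and the claim follows.
\end{proof}

Finally, we count the fixed plans of the full step.

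\begin{proof}[Proof of Theorem~\ref{thm:full}]
    For $x\in U$, choose $q$ largest entries of $e(x)$, and let $B$ be the set of overdosed voxels outside them.
    Put
    \[
        y_n(x)=\frac\alpha n\sum_{i\in B}e_i(x)a_i,\qquad K_n(x)=\frac\alpha n\sum_{i\in B}a_ia_i^T.
    \]
    Since $x>0$, it is a fixed plan for $\theta=1$ exactly when $c=Hx+y_n(x)$ for some such choice.

    The hyperplanes $e_i(x)=0$ with $a_i\ne0$, and $a_i^Tx=a_j^Tx$ with $a_i\ne a_j$, cut $U$ into finitely many open cells.
    On each cell, $y_n$ is affine, does not depend on how ties are broken, and has derivative $K_n$.
    The function $f+\frac\alpha{2n}\operatorname{dist}(e,\Omega)^2$ is quadratic there, with gradient $Hx+y_n(x)-c$ and Hessian $H+K_n\succ0$.
    So a fixed plan in a cell is a strict local minimizer.

    If $c$ has a fixed plan on one of the hyperplanes, then $c$ lies in the image of that hyperplane under one of finitely many affine maps.
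    Such prescriptions form a null set.
    Changing variables from $c$ to $x$ on each cell gives
    \begin{equation}
        \label{eq:area}
        \int\sum_{x\in X_{\alpha,n}(c)}\psi(x,c)\,dc=\int_U\psi\big(x,Hx+y_n(x)\big)\det\big(H+K_n(x)\big)\,dx.
    \end{equation}

    Fix $\alpha$ and $x=(1+\tau/d)z\in U$.
    By \eqref{eq:coord} and $\rho\ge\rho_0$, the $q$th largest entry of $e(x)$ tends to $\tau$.
    The hyperplanes $\{a:a^Tx=d\}$ and $\{a:a^Tx=d+\tau\}$ are $\mu$-null, so
    \[
        y_n(x)\to y(x)=\alpha\int_0^{\tau_+}s\,b(x,d+s)\,ds,\qquad
        K_n(x)\to K(x)=\alpha\int_0^{\tau_+}M(x,d+s)\,ds.
    \]
    By bounded convergence, the limit of \eqref{eq:area} as $n\to\infty$ is the same integral with $y$ and $K$ in place of $y_n$ and $K_n$.

    The region $\tau\le0$ contributes an amount independent of $\alpha$, which is negligible because $m\ge2$.
    In the region $\tau>0$, substitute $\tau=u/\sqrt\alpha$.
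    By \eqref{eq:coord}, its contribution divided by $\alpha^{(m-1)/2}$ is
    \[
        \int_\Sigma\int_0^{s_0\sqrt\alpha}\psi\big(x,Hx+y(x)\big)\det\Big(\frac{H+K(x)}{\sqrt\alpha}\Big)\Big(1+\frac{u}{d\sqrt\alpha}\Big)^{m-1}\frac{\rho(z)}{\|b(z)\|_2}\,du\,d\sigma(z).
    \]
    For fixed $(z,u)$ and $\alpha\to\infty$, we have $x\to z$, $y(x)\to\frac12u^2b(z)$, and $K(x)/\sqrt\alpha\to uM(z)$.
    Moreover, $x^Ty(x)\ge\frac12u^2\rho_0\,d$ and $\psi$ has compact support.
    The integrand therefore vanishes outside a bounded range of $u$ that does not depend on $\alpha$, and it is uniformly bounded on that range.
    Dominated convergence gives the finite limit
    \[
        \int_\Sigma\int_0^\infty\psi\big(z,Hz+\tfrac12u^2b(z)\big)\,u^m\,\frac{\rho(z)\det M(z)}{\|b(z)\|_2}\,du\,d\sigma(z).
    \]
    The substitution $\kappa=u^2/2$ yields the stated formula.
    Since $c^*=Hx^*+\kappa^*b(x^*)$, the integrand is positive near $(z,\kappa)=(x^*,\kappa^*)$ whenever $\psi(x^*,c^*)>0$.
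\end{proof}

\end{document}
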